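\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}{Proposition}[section]
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Fact}{Fact}
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]
\newtheorem{Ass}{Assumption}[section]
\newtheorem{Alg}{Algorithm}
\newtheorem{Rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{On the Exact Threshold of Interaction Dominance for Constrained Nonconvex-Nonconcave Minimax Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Interaction dominance is a Hessian condition under which proximal and extra-gradient methods solve unconstrained nonconvex-nonconcave minimax problems at a linear rate. We determine exactly when it keeps a constrained problem tractable. Let the objective be $\rho$-weakly convex-weakly concave and interaction dominant with parameter $s<1/\rho$. Let the two constraint sets have roundness $r_X$ and $r_Y$, where the roundness of an ellipsoid is the ratio of its shortest axis to its longest. If $\sqrt{s\rho}\le (r_X+r_Y)/(1+r_Xr_Y)$, an $\epsilon$-stationary point can be found with $\tilde O(\epsilon^{-4})$ gradient evaluations in any dimension. Otherwise every deterministic algorithm needs $2^{\epsilon^{-\Omega(1)}}$ evaluations, already on ellipsoids. In particular, if one player is confined to a Euclidean ball, the other may be confined to any compact convex set. For two balls we obtain the optimal complexity $\tilde\Theta(\epsilon^{-2})$.
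\end{abstract}

\section{Introduction}

Minimax problems from adversarial training, robust optimization and game theory are rarely convex-concave, and they are rarely unconstrained. We consider
\begin{align}\label{problem}
\min_{x\in X}\max_{y\in Y} L(x,y),
\end{align}
where $X\subset\R^n$ and $Y\subset\R^m$ are compact convex sets and $L$ is smooth, possibly nonconvex in $x$ and nonconcave in $y$. Without further structure, even an approximate stationary point of \eqref{problem} takes exponentially many gradient evaluations to find \cite{BCCH}.

For unconstrained problems, strong coupling between the players supplies such structure. Grimmer, Lu, Worah and Mirrokni \cite{GLWM} called it \emph{interaction dominance} and proved that it makes the damped Proximal Point Method (PPM) converge linearly. Hajizadeh, Lu and Grimmer \cite{HLG} studied a damped Extra-Gradient Method (EGM), which needs only gradients, under the same condition. The condition involves a weak convexity modulus $\rho$ and a parameter $s<1/\rho$. The stronger the interaction, the smaller $s$ can be.

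Both papers work on the whole space, and constraints interfere with their mechanism. Dominance means that a player's negative curvature is outweighed by the opponent's response, and an opponent who is pressed against a boundary may be unable to respond. It is therefore natural to ask which constraints interaction dominance can withstand.

In this paper we answer this question in terms of the \emph{roundness} $r\in[0,1]$ of a set. A ball has roundness $1$, an ellipsoid has the ratio of its extreme axes, and every compact convex set has roundness $0$. We prove that interaction dominant problems can be solved with polynomially many gradient evaluations if and only if
\begin{align}\label{threshold}
\sqrt{s\rho}\ \le\ \frac{r_X+r_Y}{1+r_Xr_Y}.
\end{align}
The reason is that a Lagrange multiplier has two effects. It convexifies its own player in every direction, which helps. It also stiffens that player, most strongly along the short axes, which weakens the response on which the opponent depends. Condition \eqref{threshold} guarantees that both multipliers can be raised from zero to infinity while the first effect keeps pace with the second. Our method follows such a path of multipliers. It uses the path to decide which player should carry a potential function, and then searches for a mountain pass of that potential.

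Section \ref{Literature} reviews earlier work and Section \ref{Notation} states our assumptions. Section \ref{Prelim} constructs the multiplier path, and Section \ref{Method} presents the method. Section \ref{Main} states and proves the main theorems, ending with the instances that make \eqref{threshold} tight.

\subsection{Related Literature}\label{Literature}

Nonnegative interaction dominance is equivalent to negative comonotonicity (cohypomonotonicity) of the gradient oracle $F$ \cite{HLG,LK}. There is a large literature on this condition and on the weaker weak Minty variational inequality (MVI) \cite{DDJ,LK}. Its constrained results \cite{Pethick,COZ,AKW} place the hypothesis on $F+N_{X\times Y}$, where $N$ is the normal cone, and require the modulus to be small relative to the inverse Lipschitz constant. That hypothesis does not follow from interaction dominance of $L$, even when $X$ and $Y$ are intervals (Remark \ref{notcomonotone}). Other positive results for \eqref{problem} assume concavity in $y$ \cite{LJJ}, a one-sided Kurdyka--{\L}ojasiewicz inequality \cite{Zheng}, or a maximization domain that shrinks with the target accuracy \cite{OBR}. Table \ref{comparison} compares the closest results.

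The tightness of interaction dominance was discussed in \cite{GLWM,HLG} through a quadratic example on which damped PPM and EGM diverge. That example concerns those two methods only. Su, Zhang and Zhao \cite{SZZ1,SZZ2} recently showed that other gradient methods converge linearly on every unconstrained problem whose Hessian is bounded and uniformly nonsingular. Under constraints, we show that the number $s\rho$ marks an exact boundary for all deterministic algorithms.

Hardness of general minimax problems was proved by Daskalakis, Skoulakis and Zampetakis \cite{DSZ} for joint constraints, and by Bernasconi and Castiglioni \cite{BC} for product constraints. Our exponential bound is a reduction from the query lower bound of Bernasconi, Castiglioni, Celli and Hollender \cite{BCCH}. It is built on two copies of the quadratic example of \cite{GLWM,HLG}.

Our potential combines the saddle envelope of \cite{GLWM} with Toland's duality \cite{Toland}. We search it by bisecting between gradient trajectories that have different destinations. This device is known in fluid dynamics as edge tracking \cite{SYE}, and it is an algorithmic form of the mountain pass principle \cite{AR}. What is new here is the threshold \eqref{threshold}, the multiplier path, and the counting argument that steers the search past false solutions.

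\begin{table}[t]
\centering\small
\begin{tabular}{l|l|l|l}
Reference & Setting & Constraints & Complexity\\ \hline
\cite{GLWM} & interaction dominance & none & $O(\log\frac1\epsilon)$ proximal steps\\
\cite{HLG} & dominance, restricted step-size & none & $O(\log\frac1\epsilon)$\\
\cite{COZ,AKW} & $F+N_{X\times Y}$ cohypomonotone & convex & $\tilde O(\epsilon^{-1})$\\
\cite{Pethick,AKW} & weak MVI for $F+N_{X\times Y}$ & convex & $\tilde O(\epsilon^{-2})$\\ \hline
Theorem \ref{main}(a) & interaction dominance & \eqref{threshold} holds & $\tilde O(\epsilon^{-4})$\\
Theorem \ref{main}(b) & interaction dominance & \eqref{threshold} fails & at least $2^{\epsilon^{-\Omega(1)}}$\\
Theorem \ref{optimal} & interaction dominance & two balls & $\tilde\Theta(\epsilon^{-2})$
\end{tabular}
\caption{Gradient evaluations needed to find an $\epsilon$-stationary point, unless stated otherwise.}
\label{comparison}
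\end{table}

\subsection{Notations and Assumptions}\label{Notation}

We write $z=(x,y)$, $Z=X\times Y$ and $F=(\nabla_xL,-\nabla_yL)$. The projection onto a convex set $S$ is $P_S$. The Hessian blocks at a point are $A=\nabla^2_{xx}L$, $B=\nabla^2_{xy}L$ and $C=\nabla^2_{yy}L$. Our assumption on the objective is that of \cite{HLG}.

\begin{Ass}\label{ass}
The function $L$ is twice continuously differentiable on $\R^n\times\R^m$. For some $\beta,\rho,\alpha>0$ and $s\in(0,1/\rho)$, the following hold at every point.
\begin{enumerate}
\item Smoothness: $\|\nabla^2L\|\le\beta$.
\item Weak convexity-concavity: $A\succeq-\rho I$ and $C\preceq\rho I$.
\item Interaction dominance in $x$ and in $y$:
\[
A+B(s^{-1}I-C)^{-1}B^T\succeq\alpha I,\qquad -C+B^T(s^{-1}I+A)^{-1}B\succeq\alpha I .
\]
\end{enumerate}
\end{Ass}

\begin{Def}
A set has \emph{roundness} $r\in(0,1]$ if it equals $\{g\le0\}$ for a $C^2$ function $g$ with $I\preceq\nabla^2g\preceq r^{-2}I$ and $\min g<0$. Every nonempty compact convex set has roundness $0$.
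\end{Def}

The sets $X$ and $Y$ have roundness $r_X$ and $r_Y$. When these are positive, we write $X=\{g\le0\}$ and $Y=\{h\le0\}$, and translate so that $g$ and $h$ are minimized at the origin. A constant $M$ bounds $\|\nabla L(0)\|$ and the norms of the points of $Z$, as well as $1/|g(0)|$ and $1/|h(0)|$ where these are defined. The sets are known to the algorithm, and we count evaluations of $\nabla L$. \emph{All constants, including $c>0$ and those in $O(\cdot)$, depend only on $s,\rho,\alpha,\beta,r_X,r_Y,M$, and never on $n$ or $m$.} Accuracies are assumed smaller than a suitable constant.

A point $z\in Z$ is \emph{$\epsilon$-stationary} if $\res(z):=\|z-P_Z(z-F(z))\|\le\epsilon$. The function $\res$ is $(2+\beta)$-Lipschitz on the whole space and bounds $\dist(z,Z)$. Hence $\res(P_Z z)=O(\res(z))$, and it suffices to find any point with a small residual. For $z\in Z$ and $z^+=P_Z(z-F(z))$ we have
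\begin{align}\label{measures}
\res(z)\le\dist(0,F(z)+N_Z(z)),\qquad \dist(0,F(z^+)+N_Z(z^+))\le(1+\beta)\res(z).
\end{align}
So the two usual measures of stationarity are interchangeable.

\section{Preliminaries}\label{Prelim}

We begin with a test for stationarity in terms of multipliers. Its counterpart for $x$ also holds.

\begin{Lem}\label{kkt}
Let $r_Y>0$, and let $z$ and $\nu\ge0$ be bounded. Suppose that $\|\nabla_yL(z)-\nu\nabla h(y)\|\le\tau$, $h(y)\le\tau$ and $\min\{\nu,|h(y)|\}\le\tau$. Then $\|y-P_Y(y+\nabla_yL(z))\|=O(\tau)$.
\end{Lem}

\begin{proof}
If $h(y)<-\tau$, then $y\in Y$ and $\nu\le\tau$, so $\nabla_yL(z)=O(\tau)$. Otherwise $|h(y)|\le\tau$. The radial derivative of $h$ at any point $y'$ is at least $\|y'\|$, so $y$ is within $O(\tau)$ of some $y'\in\partial Y$. This point satisfies $y'=P_Y(y'+\nu\nabla h(y'))$, and the claim follows.
\end{proof}

Next we measure how much convexity a player needs in order to make up for a stiffer opponent. Call a pair $(\lambda,\eta)$ \emph{admissible} if
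\[
\lambda\ge0,\qquad \eta>\rho,\qquad (\rho-\lambda)(\eta-\rho)\le\rho\,(s^{-1}-\rho).
\]

\begin{Lem}\label{stiff}
Let $\eta>\rho$ and $\kappa=\min\{1,(s^{-1}-\rho)/(\eta-\rho)\}$. Then
\[
A+B(\eta I-C)^{-1}B^T\succeq\big(\kappa\alpha-(1-\kappa)\rho\big)I .
\]
If $(\lambda,\eta)$ is admissible, then $\lambda I+A+B(\eta I-C)^{-1}B^T\succeq\kappa\alpha I$. The symmetric statements hold for $y$.
\end{Lem}

\begin{proof}
Since $C\preceq\rho I$, we have $(\eta I-C)^{-1}\succeq\kappa(s^{-1}I-C)^{-1}$. The first matrix is therefore at least $\kappa\alpha I+(1-\kappa)A$. Admissibility gives $\lambda\ge(1-\kappa)\rho$.
\end{proof}

In particular, Assumption \ref{ass} remains true for a slightly smaller $s$ and with $\alpha/2$ in place of $\alpha$. \emph{In our upper bounds we may therefore assume that the hypothesis on $\sqrt{s\rho}$ holds strictly.}

For $r_X,r_Y>0$ put $a=1/r_X$, $b=1/r_Y$, $\sigma=(s\rho)^{-1/2}>1$ and $e=\sigma^2-1$. Then $\rho(s^{-1}-\rho)=\rho^2e$, and \eqref{threshold} reads $1+ab\le\sigma(a+b)$, that is,
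\begin{align}\label{hyperbola}
(a-\sigma)(b-\sigma)\le e .
\end{align}
Call $(\lambda,\nu,\xi,\eta)$ \emph{regular} if $(\lambda,\eta)$ and $(\nu,\xi)$ are admissible, $\xi>a^2\lambda$ and $\eta>b^2\nu$. Here $\lambda$ and $\nu$ are multipliers for $g$ and $h$, while $\xi$ and $\eta$ bound the stiffness that they create.

\begin{Prop}\label{path}
Suppose that \eqref{hyperbola} holds strictly, and let $\Lambda>\rho$. There is a smooth path of regular quadruples $(\lambda,\nu,\xi,\eta)(t)$, $t\in[0,1]$, with
\[
\lambda(0)=\nu(0)=0,\qquad \lambda(1),\nu(1)\ge\Lambda,\qquad \lambda',\nu'>0,\qquad \xi',\eta'\ge0 .
\]
\end{Prop}

\begin{proof}
By hypothesis there is $k>0$ with $a<\sigma+\sqrt{ek}$ and $b<\sigma+\sqrt{e/k}$. Join $(0,0)$ to $(\rho,\rho)$ by the curve
\[
\lambda=\frac{\rho l}{1+l},\qquad \nu=\frac{\rho kl}{1+kl},\qquad l\in[0,\infty].
\]
This is the graph of a smooth function of $\lambda\in[0,\rho]$ with positive derivative. We claim that along it
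\begin{align}\label{corridor}
(\rho-\lambda)(b^2\nu-\rho)<\rho^2e,\qquad (\rho-\nu)(a^2\lambda-\rho)<\rho^2e .
\end{align}
This is clear for $l\in\{0,\infty\}$. For other $l$, the first inequality is equivalent to
\[
b^2kl<\sigma^2+(\sigma^2k+e)\,l+ekl^2 .
\]
By the arithmetic-geometric mean inequality, the right side is at least $(\sigma\sqrt k+\sqrt e)^2\,l$, which exceeds $b^2kl$. The second inequality follows by exchanging the players and replacing $k$ with $1/k$.

Continue the graph smoothly, with positive derivative, until both coordinates reach $\Lambda$. On this part the left sides of \eqref{corridor} are nonpositive. Parametrize the whole curve so that $\lambda$ is linear in $t$. The function $\eta_0=\max\{b^2\nu,\rho\}$ is continuous and nondecreasing, and $(\rho-\lambda)(\eta_0-\rho)<\rho^2e$. By compactness, any smooth nondecreasing $\eta>\eta_0$ that is uniformly close to $\eta_0$ makes $(\lambda,\eta)$ admissible. Choose $\xi$ in the same way.
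\end{proof}

The last lemma of this section handles solutions at which a multiplier is large.

\begin{Lem}\label{large}
Let $\rho<\bar\nu<r_Y^2/s$. Then $L-\bar\nu h$ has a unique stationary point $(\bar x,\bar y)$ on $X\times\R^m$. Given $\tau$, one can compute with $O(\tau^{-2}\log\frac1\tau)$ gradient evaluations a point $z\in Z$ such that $\res(z)=O(\tau)$ if $h(\bar y)\ge-\tau$.
\end{Lem}

\begin{proof}
The function $L-\bar\nu h$ is strongly concave in $y$. Its maximum over $y\in\R^m$ has Hessian $A+B(\bar\nu\nabla^2h-C)^{-1}B^T\succeq\alpha I$, because $\bar\nu\nabla^2h\preceq s^{-1}I$. So $(\bar x,\bar y)$ exists and is unique, and every $\tau$-stationary point on $X\times\R^m$ lies within $O(\tau)$ of it.

The function $\max_{y\in Y}(L-\bar\nu h)$ is smooth in $x$, and its gradient can be computed to accuracy $\tau^2$ with $O(\log\frac1\tau)$ evaluations. Run $O(\tau^{-2})$ steps of projected gradient descent on it over $X$. This yields $z\in Z$ that is $\tau$-stationary for $L-\bar\nu h$ on $Z$, in the normal cone measure of \eqref{measures}. If $y\in\partial Y$, then $\bar\nu\nabla h(y)\in N_Y(y)$, so $z$ is $\tau$-stationary for $L$. Otherwise $z$ is within $O(\tau)$ of $(\bar x,\bar y)$. Then $h(\bar y)\ge-\tau$ gives $|h(y)|=O(\tau)$, and Lemma \ref{kkt} applies.
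\end{proof}

\section{The Multiplier Path Method}\label{Method}

Throughout this section $r_X,r_Y>0$ and \eqref{threshold} holds strictly.

\paragraph{A potential.}
For a regular quadruple, the function $\chi(w)=\frac\eta2\|w\|^2-\nu h(w)$ is strongly convex and is minimized at $0$. For $q\in\R^m$ define
\begin{align}\label{potential}
W=\min_{x\in X}\max_{y\in\R^m}\Big\{L(x,y)+\lambda g(x)-\frac\eta2\|y\|^2+\langle q,y\rangle\Big\}+\min_{w\in\R^m}\big\{\chi(w)-\langle q,w\rangle\big\}.
\end{align}
Let $W^\circ$ be the same expression with $X$ replaced by $\R^n$, so that $W\ge W^\circ$. We call the optimizers $(x,y,w)$ the \emph{inner solution}. For $W$ they satisfy $q=\nabla\chi(w)$ and
\begin{align}\label{inner}
-\nabla_xL(z)-\lambda\nabla g(x)\in N_X(x),\qquad \nabla_yL(z)=\nu\nabla h(w)+\eta(y-w).
\end{align}

\begin{Lem}\label{ridge}
The following hold uniformly over any compact set of regular quadruples.
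\begin{enumerate}
\item[(i)] For bounded $q$, the inner solutions of $W$ and $W^\circ$ are unique, bounded, and Lipschitz in $q$ and the parameters. They can be computed to accuracy $\delta$ with $O(\log^2\frac1\delta)$ evaluations.
\item[(ii)] $W^\circ$ is strongly concave in $q$. The inner solution at its maximizer gives the unique stationary point of $L+\lambda g-\nu h$ on $\R^{n+m}$. The maximizer and this point are bounded, Lipschitz in the parameters, and computable to accuracy $\delta$ with $O(\log^3\frac1\delta)$ evaluations.
\end{enumerate}
\end{Lem}

\begin{proof}
(i) The problem in $y$ is strongly concave. Its value has Hessian $\lambda\nabla^2g+A+B(\eta I-C)^{-1}B^T$ in $x$, so it is smooth and, by Lemma \ref{stiff}, strongly convex. The claims follow from the stability of strongly convex problems and the linear convergence of two nested gradient loops.

(ii) Let $U(q)$ be the first term of $W^\circ$. Differentiating the optimality conditions gives
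\[
\tfrac12p^T\nabla^2U\,p=\min_{x'}\max_{y'}\Big\{\tfrac12x'^T(A+\lambda\nabla^2g)x'+x'^TBy'-\tfrac12y'^T(\eta I-C)y'+p^Ty'\Big\}.
\]
Replacing $\lambda\nabla^2g$ with $\xi I$ can only increase this value. The quadratic then becomes strongly convex-strongly concave, so we may minimize first. Since $(\nu,\xi)$ is admissible, Lemma \ref{stiff} gives
\[
\nabla^2U\preceq\big(\eta I-C+B^T(\xi I+A)^{-1}B\big)^{-1}\preceq(\eta-\nu+c)^{-1}I .
\]
The second term of $W^\circ$ has Hessian $-(\nabla^2\chi)^{-1}\preceq-(\eta-\nu)^{-1}I$. Hence $W^\circ$ is strongly concave.

By Danskin's theorem, $\nabla_qW^\circ=y-w$. By \eqref{inner} without the normal cone, the critical points of $W^\circ$ correspond one-to-one, through $q=\nabla\chi(y)$, to the stationary points of $L+\lambda g-\nu h$. The remaining claims follow from (i) and gradient ascent in $q$.
\end{proof}

Now let the parameters follow the path of Proposition \ref{path}, and regard $W$ and $W^\circ$ as functions of $u=(t,q)$. Danskin's theorem gives, for both,
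\begin{align}\label{grad}
\nabla_qW=y-w,\qquad \partial_tW=\lambda'g(x)-\nu'h(w)+\frac{\eta'}2\big(\|w\|^2-\|y\|^2\big).
\end{align}
Thus a critical point of $W$ has $y=w$ and $\lambda'g(x)=\nu'h(y)$. If $x\in\partial X$, it solves \eqref{problem}. If $x$ is interior, it is a false solution. The two potentials agree near every point whose inner solution has $x$ interior, so the false solutions lie on a known curve.

\paragraph{The ridge and its stations.}
Let $q(t)$ maximize $W^\circ(t,\cdot)$, and call the curve $(t,q(t))$ the \emph{ridge}. Let $z(t)=(x(t),y(t))$ be the stationary point of $L_t=L+\lambda(t)g-\nu(t)h$, and put
\[
v(t)=W^\circ(t,q(t))=L_t(z(t)),\qquad \gamma(t)=\max\{g(x(t)),h(y(t))\}.
\]
The functions $\gamma$ and $v'=\lambda'g(x(t))-\nu'h(y(t))$ are Lipschitz. Since $\|z(1)\|\le M/(\Lambda-\rho)$, we can fix a constant $\Lambda\ge\rho+1$ for which $\gamma(1)\le-c$.

We use two further accuracies. The first, $\tau$, is a small constant times $\epsilon$. The second, $\delta$, is a small constant times $\tau^2$, with $1/\delta$ an integer. The method \emph{tests} a candidate by projecting it onto $Z$ and halting if the result is $\epsilon$-stationary.

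Compute the ridge and $z(t)$ to accuracy $\delta$ on the grid $\delta\mathbb Z\cap[0,1]$, and test every $z(t)$ so obtained. If all tests fail, then $\res(z(t))\ge c\epsilon$ on $[0,1]$. By Lemma \ref{kkt}, $g(x(t))$ and $h(y(t))$ are then never both close to zero, and at $t=0$ one of them is at least $c\epsilon$. So for a constant $c_0>0$,
\begin{align}\label{gap}
\gamma(0)\ge c_0\epsilon,\qquad |\gamma(t)|+|v'(t)|\ge c_0\epsilon\quad\text{for all } t\in[0,1].
\end{align}

A \emph{station} is the interval spanned by a maximal run of grid points at which the computed $\gamma$ is at most $-c_0\epsilon/4$. Let $N$ be the number of stations. They all lie in $\{t\ge c\epsilon\}$, and the last one contains $t=1$. Apart from the right end of the last station, they have $2N-1$ ends, where a one-point station has two. At each of these ends $\gamma=-c_0\epsilon/4+O(\delta)$, so $|v'|\ge c_0\epsilon/2$ by \eqref{gap}. Call an end \emph{rising} if $v$ increases as one leaves the station through it.

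Now exchange the players, that is, replace $L(x,y)$ with the function $(y,x)\mapsto-L(x,y)$. This preserves our assumptions, the curve $z(t)$ and the stations, but it changes $v$ into $-v$. Each of the $2N-1$ ends is therefore rising for exactly one of the two assignments of roles. We choose the assignment for which
\begin{align}\label{count}
\text{at most } N-1 \text{ ends are rising.}
\end{align}

\paragraph{Trajectories and colors.}
Let $Q$ be the ball about $0$ of constant radius $R$. Take $R$ so large that $\|q(t)\|\le R-1$ for all $t$, and that $h(w)\ge1$ whenever $\|q\|\ge R-1$. This is possible because $\|q\|\le\eta\|w\|$. Let $\Omega=[0,1]\times Q$, and let $\ell\ge1$ be a Lipschitz constant for $\nabla W$ and $\nabla W^\circ$ on $\Omega$. Fix a deterministic routine that returns $G(u)$ with $\|G(u)-\nabla W(u)\|\le\delta$, and set
\[
T(u)=P_\Omega\big(u+G(u)/\ell\big).
\]
Let $T_0(u)$ be the same step taken in $q$ only. We call $u=(t,q)$ a \emph{face point} if $t\le\tau$, and a \emph{rest point} if $t>\tau$ and $\|T(u)-u\|\le\tau$. Both kinds are \emph{terminal}.

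The trajectory of $u$ applies $T$ until it reaches a terminal point. Each step raises $W$ by at least $\tau^2/2-O(\delta)$, so there are $O(\tau^{-2})$ steps. At a rest point we test the inner solution. Lemma \ref{rest} below shows that if the test fails, then $t$ lies in a station. The \emph{destination} of $u$ is that station, or the symbol $\bot$ if the trajectory ends at a face point.

Form a graph whose vertices are $\bot$ and the $N$ stations. For each rising end of a station $J$, join $J$ to the destination of the computed ridge point at that end. The graph has $N+1$ vertices and, by \eqref{count}, at most $N-1$ edges. It is therefore \emph{disconnected}. The \emph{color} of a vertex is its connected component, and the color of a point is the color of its destination. A nonterminal point $u$ has the same color as $T(u)$.

\begin{Alg}[Multiplier Path Method]\label{alg}\leavevmode
\begin{enumerate}
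\item Compute and test the ridge, find the stations, and assign the roles so that \eqref{count} holds.
\item Build the graph, and take a segment in $\Omega$ whose endpoints have different colors.
\item Bisect the current path until two points $u,u'$ on it have different colors and $\|u-u'\|\le\delta$.
\item Use Lemma \ref{lift} to replace this pair with a higher path whose endpoints have different colors. Return to Step 3.
\end{enumerate}
The method halts at the first successful test.
\end{Alg}

\section{Main Result}\label{Main}

\subsection{Convergence Result}

\begin{Thm}\label{main}
Fix $\rho>0$, $s\in(0,1/\rho)$ and $r_X,r_Y\in[0,1]$. Consider the problems \eqref{problem} that satisfy Assumption \ref{ass} and whose constraint sets have roundness $r_X$ and $r_Y$.
\begin{enumerate}
\item[(a)] If $\sqrt{s\rho}\le\frac{r_X+r_Y}{1+r_Xr_Y}$, then for all $\alpha,\beta,M$ a deterministic algorithm finds an $\epsilon$-stationary point with $O(\epsilon^{-4}\log^3\frac1\epsilon)$ gradient evaluations, in every dimension.
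\item[(b)] If $\sqrt{s\rho}>\frac{r_X+r_Y}{1+r_Xr_Y}$, then there are $\alpha,\beta,M,c>0$ such that, for all small $\epsilon$, every deterministic algorithm needs at least $2^{\epsilon^{-c}}$ evaluations of $(L,\nabla L)$ in the worst case. This holds even when $X$ and $Y$ are ellipsoids of dimension polynomial in $1/\epsilon$.
\end{enumerate}
\end{Thm}

When each set is round enough on its own, the rate improves to an optimal one.

\begin{Thm}\label{optimal}
If $\sqrt{s\rho}\le\min\{r_X,r_Y\}$, then $O(\epsilon^{-2}\log^3\frac1\epsilon)$ gradient evaluations suffice. Conversely, for every $\rho>0$ and $s\in(0,1/\rho)$ there are $\alpha,\beta,M$ for which $\Omega(\epsilon^{-2})$ evaluations are necessary on two unit balls, even for randomized algorithms.
\end{Thm}

\begin{Rem}
Condition \eqref{threshold} can be written as $\operatorname{artanh}\sqrt{s\rho}\le\operatorname{artanh}r_X+\operatorname{artanh}r_Y$, so the players pool their roundness. If $Y$ is a ball, the condition is $s\rho\le1$, which Assumption \ref{ass} already guarantees. If $X$ is an arbitrary compact convex set, it is $s\rho\le r_Y^2$. In that case our proof uses dominance in $x$ only.
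\end{Rem}

\begin{Rem}
Let $L=f(x)+\bar A\,x^Ty-f(y)$ with $-\rho I\preceq\nabla^2f\preceq\beta_0I$, which is the form of the numerical example in \cite{HLG}. Dominance holds whenever $\bar A^2>\rho(s^{-1}+\beta_0)$. For strong interaction we may thus take $\sqrt{s\rho}\approx\rho/\bar A$. More generally, once one of the sets has positive roundness, a small enough $s$ makes \eqref{problem} tractable. By part (b), no value of $s$ suffices for all pairs of convex sets.
\end{Rem}

\begin{Rem}\label{notcomonotone}
The tractable problems above are not covered by the theory of cohypomonotone inclusions. Take the instance \eqref{embed} below with $n=m=1$ and with $f_0$ a double well. For $|x|<1$, the graph of $F+N_Z$ contains the pair $\big((x,1),(f_0'(x),0)\big)$. Cohypomonotonicity with modulus $\omega$ would force $f_0''\ge-\omega(f_0'')^2$. This fails wherever $f_0''$ is negative and close to zero, whatever the value of $\omega$.
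\end{Rem}

\subsection{Proof of Theorem \ref{main}(a)}

We first treat $r_X,r_Y>0$, in the setting of Section \ref{Method}. The first lemma describes the points at which trajectories stall.

\begin{Lem}\label{rest}
Let $u=(t,q)\in\Omega$, and let $z=(x,y)$ come from the inner solution of $W$ at $u$.
\begin{enumerate}
\item[(i)] If $u$ is a face point with $\|T_0(u)-u\|\le\tau$ and $\partial_tW(u)\ge-\tau$, then $\res(z)=O(\tau)$.
\item[(ii)] If $u$ is a rest point, then either $\res(z)=O(\tau)$, or $x$ is interior to $X$ and $[t-2\tau,t+2\tau]\cap[0,1]$ lies in one station.
\end{enumerate}
\end{Lem}

\begin{proof}
In both cases $\|T_0(u)-u\|\le\tau$ and $\partial_tW(u)\ge-O(\tau)$. By \eqref{grad} and the optimality condition for $P_Q$, we have $y-w=\theta q+O(\tau)$ for a bounded $\theta\ge0$, where $\theta=0$ unless $\|q\|\ge R-\tau$.

Suppose $\theta>0$. Then $h(w)\ge1$. Also $\langle q,w\rangle=\langle\nabla\chi(w),w\rangle\ge0$, so $\|y\|^2\ge\|w\|^2-O(\tau)$. As $g(x)\le0$ and $\eta'\ge0$, formula \eqref{grad} gives $\partial_tW\le-\nu'+O(\tau)$, a contradiction. Hence $y-w=O(\tau)$, and by \eqref{inner} and \eqref{grad},
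\begin{align}\label{near}
\nabla_yL(z)=\nu\nabla h(y)+O(\tau),\qquad \partial_tW(u)=\lambda'g(x)-\nu'h(y)+O(\tau).
\end{align}

(i) Here $\lambda,\nu=O(\tau)$, and \eqref{near} gives $h(y)\le O(\tau)$. So $\res(z)=O(\tau)$ by \eqref{inner} and Lemma \ref{kkt}.

(ii) Suppose first that $t\ge1-\tau$. Then $L_t$ is strongly convex-strongly concave and $\gamma\le-c$ near $t$. So $z(t)$ is the stationary point of $L_t$ on $X\times\R^m$. The point $z$ is $O(\tau)$-stationary for that problem, so $z=z(t)+O(\tau)$. The second alternative follows.

Now let $\tau<t<1-\tau$, so that $|\partial_tW(u)|=O(\tau)$. If $x\in\partial X$, then $-\nabla_xL(z)\in N_X(x)$ by \eqref{inner}, and $|h(y)|=O(\tau)$ by \eqref{near}. Lemma \ref{kkt} gives $\res(z)=O(\tau)$.

If $x$ is interior, then $\nabla_qW^\circ(u)=\nabla_qW(u)=O(\tau)$. Strong concavity gives $q=q(t)+O(\tau)$, and hence $z=z(t)+O(\tau)$. Now \eqref{near} and $g(x)<0$ give $|v'(t)|=O(\tau)$ and $\gamma(t)\le O(\tau)$. By \eqref{gap}, $\gamma(t)\le-c_0\epsilon+O(\tau)$. Since $\gamma$ is Lipschitz and $\tau/\epsilon$ is small, every grid point within $3\tau$ of $t$ belongs to the same station.
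\end{proof}

We take $\tau/\epsilon$ small enough that every point with residual $O(\tau)$ in this lemma passes its test. Below, a \emph{path} is a polygonal path in $\Omega$ of length $O(1)$.

\begin{Lem}\label{climb}
Let $u=(t,q)\in\Omega$ with $t$ in a station $J$. We can construct a path from $u$ to a point with the color of $J$, along which $W\ge W^\circ(u)-O(\delta)$.
\end{Lem}

\begin{proof}
Since $W\ge W^\circ$, it suffices to bound $W^\circ$. Move straight to the computed ridge point at the grid point nearest to $t$. Because $W^\circ(t,\cdot)$ is concave and maximized at $q(t)$, we have $W^\circ\ge W^\circ(u)-O(\delta)$ on this segment.

At a computed ridge point with $t_i\in J$, the inner solution has $x$ interior, so $G=(v'(t_i),0)+O(\delta)$. Unless this is a rest point, $|v'(t_i)|\ge\tau/2$, and $v'(t_i)<0$ if $t_i=1$. Walk along the computed ridge points in the direction in which $v$ increases. The value $v'$ changes by only $O(\delta)$ per step. So the direction never reverses and $v$ keeps increasing, until the walk reaches a rest point over $J$ or a rising end of $J$. Both have the color of $J$. The walk stays within $O(\delta)$ of the ridge, which proves the bound.
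\end{proof}

\begin{Lem}\label{lift}
Let $u,u'\in\Omega$ have different colors and $\|u-u'\|\le\delta$. We can either halt, or construct a path whose endpoints have different colors and along which $W\ge\max\{W(u),W(u')\}+\tau^2/4$.
\end{Lem}

\begin{proof}
Name the points so that $u$ is a rest point if either of them is, and otherwise so that $u$ is a face point if either of them is. The concave function
\[
\varphi(p)=W(u)+\langle\nabla W(u),p-u\rangle-\frac\ell2\|p-u\|^2
\]
is a lower bound for $W$ on $\Omega$. For $p\in\{u,u'\}$ and $S\in\{T,T_0\}$, the projection inequality gives $\langle G(p),S(p)-p\rangle\ge\ell\|S(p)-p\|^2$. Also $G(p)=\nabla W(u)+O(\delta)$. Therefore
\begin{align}\label{gain}
\|S(p)-p\|>\tau\quad\Longrightarrow\quad\varphi(S(p))\ge W(u)+\tau^2/2-O(\delta).
\end{align}
Since $W(u')=W(u)+O(\delta)$, it suffices to find a path on which $W\ge W(u)+\tau^2/2-O(\delta)$.

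\emph{Case 1: neither point is terminal.} Take the segment from $T(u)$ to $T(u')$. Its endpoints keep the two colors. The bound follows from \eqref{gain} and the concavity of $\varphi$.

\emph{Case 2: $u$ is a rest point.} If we have not halted, Lemma \ref{rest}(ii) provides a station $J$ that contains all times within $2\tau$ of that of $u$. So $u'$ is not a face point. It is not a rest point either, as it would then share the color of $u$. Hence $T(u')$ has the color of $u'$ and satisfies \eqref{gain}. It lies over $J$, because $\|T(u')-u\|\le\tau+O(\delta)$. The inner solution at $u$ has $x$ interior, so $\varphi$ is also a lower bound for $W^\circ$. Take the path that Lemma \ref{climb} gives from $T(u')$.

\emph{Case 3: $u$ is a face point.} Then $u'$ is not terminal. If $\|T_0(u)-u\|>\tau$, take the segment from $T_0(u)$ to $T(u')$. The point $T_0(u)$ is again a face point, so we conclude as in Case 1. Now suppose $\|T_0(u)-u\|\le\tau$. If $\partial_tW(u)<-\tau$, then the time coordinate of $T(u')$ is at most $\max\{0,\tau-\tau/\ell+O(\delta)\}\le\tau$. This would give $u'$ the color of $u$. So $\partial_tW(u)\ge-\tau$, and we halt by Lemma \ref{rest}(i).
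\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
Let $r_X,r_Y>0$. The graph is disconnected. Each of its colors is carried by a face point or, by Lemma \ref{climb}, by a computed ridge point. So Step 2 of Algorithm \ref{alg} is possible.

The function $W$ varies by $O(1)$ on $\Omega$. By Lemma \ref{lift}, the method therefore halts after $O(\tau^{-2})$ rounds. A round determines $O(\log\frac1\delta)$ colors. Each color takes $O(\tau^{-2})$ evaluations of $G$, and each of these takes $O(\log^2\frac1\delta)$ gradients. The ridge takes $O(\delta^{-1}\log^3\frac1\delta)$ gradients, and the graph takes $O(\delta^{-1})$ trajectories. The total is $O(\epsilon^{-4}\log^3\frac1\epsilon)$.

By symmetry, it remains to treat $r_X=0$, where $s\rho<r_Y^2$. Fix $\bar\nu\in(\rho,r_Y^2/s)$ and test the point given by Lemma \ref{large}. If the test fails, then $h(\bar y)\le-c\epsilon$.

Define $W$ by \eqref{potential} without the term $\lambda g$, with $\eta=1/s$ and $\nu=\bar\nu t$. Lemma \ref{ridge}(i) and formulas \eqref{inner} and \eqref{grad} remain valid with $\lambda\equiv0$. At $t=1$, the first term of $W$ is a minimum over $x$ of functions of $q$ with Hessian at most $(\eta-\rho)^{-1}I$. The second term has Hessian at most $-(\eta-\bar\nu)^{-1}I$. So $W(1,\cdot)$ is strongly concave. Its maximizer $\bar q$ corresponds to $(\bar x,\bar y)$, and
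\begin{align}\label{rightface}
\partial_tW(1,\bar q)=-\bar\nu h(\bar y)\ge c\epsilon .
\end{align}

Choose $Q$ as before, with $\bar q$ in place of the ridge. Use no stations. Instead, declare the points with $t\ge1-\tau$ to be face points of a second color, and require $\tau<t<1-\tau$ of rest points. The derivation of \eqref{near} and Lemma \ref{rest}(i) are unchanged. Every rest point now has $|h(y)|=O(\tau)$ and $-\nabla_xL\in N_X(x)$, so it passes its test.

Thus only Cases 1 and 3 of Lemma \ref{lift} occur. At the second face, the mirror image of Case 3 either gives the required path or shows that $\|T_0(u)-u\|\le\tau$ and $\partial_tW(u)\le\tau$. In the latter event, strong concavity puts $u$ within $O(\tau)$ of $(1,\bar q)$, which contradicts \eqref{rightface}. The count of evaluations is the same as before.
\end{proof}

\subsection{Proof of Theorem \ref{optimal}}

\begin{proof}[Upper bound]
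Fix $\bar\nu$ with $\rho<\bar\nu<\min\{r_X,r_Y\}^2/s$. Let $(\bar x,\bar y)$ be the stationary point of $L-\bar\nu h$ on $X\times\R^m$, and let $(\tilde x,\tilde y)$ be that of $L+\bar\nu g$ on $\R^n\times Y$. Apply Lemma \ref{large} to each player. We are done unless
\begin{align}\label{bothinside}
h(\bar y)<0\quad\text{and}\quad g(\tilde x)<0 .
\end{align}

For $(\lambda,\nu)$ in the square $S=[0,\bar\nu]^2$, the quadruple $(\lambda,\nu,1/s,1/s)$ is regular. By Lemma \ref{ridge}, the stationary point $z(\lambda,\nu)$ of $L+\lambda g-\nu h$ is Lipschitz on $S$. We claim that under \eqref{bothinside} one of these points is stationary for \eqref{problem}. Testing a grid of mesh $c\epsilon$ in $S$ then finishes the proof.

By Brouwer's theorem, the map $(\lambda,\nu)\mapsto P_S\big((\lambda,\nu)+(g,h)\big)$ has a fixed point, where $g$ and $h$ are evaluated at $z(\lambda,\nu)$. Let $(\hat x,\hat y)$ be the corresponding point. If $\lambda<\bar\nu$, then $g(\hat x)\le0$ and $\lambda g(\hat x)=0$. If $\lambda=\bar\nu$, then $g(\hat x)\ge0$. The same holds for $\nu$ and $h$.

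If both multipliers are less than $\bar\nu$, the claim follows. If $\lambda<\nu=\bar\nu$, then $(\hat x,\hat y)=(\bar x,\bar y)$, contrary to \eqref{bothinside}. The case $\nu<\lambda=\bar\nu$ is symmetric. It remains to exclude $\lambda=\nu=\bar\nu$.

In that case let $\lambda^*\ge0$ be the multiplier of $g$ at $(\bar x,\bar y)$, and let $\psi=\max_{y\in\R^m}(L-\bar\nu h)$, which is strongly convex. The points $\bar x$ and $\hat x$ minimize $\psi+\lambda^*g$ and $\psi+\bar\nu g$ respectively, so
\[
(\lambda^*-\bar\nu)\big(g(\hat x)-g(\bar x)\big)\ge\alpha\|\hat x-\bar x\|^2 .
\]
Here $g(\hat x)\ge0\ge g(\bar x)$. Moreover $\hat x\ne\bar x$, because $h(\hat y)\ge0>h(\bar y)$. Hence $\lambda^*>\bar\nu$ and $g(\bar x)=0$. In the same way, the multiplier $\nu^*$ of $h$ at $(\tilde x,\tilde y)$ exceeds $\bar\nu$, and $h(\tilde y)=0$.

So $L_1=L+\lambda^*g-\bar\nu h$ and $L_2=L+\bar\nu g-\nu^*h$ are convex-concave, with saddle points $(\bar x,\bar y)$ and $(\tilde x,\tilde y)$. Adding $L_1(\bar x,\tilde y)\le L_1(\tilde x,\bar y)$ and $L_2(\tilde x,\bar y)\le L_2(\bar x,\tilde y)$ gives
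\[
0\le(\lambda^*-\bar\nu)\,g(\tilde x)+(\nu^*-\bar\nu)\,h(\bar y).
\]
This contradicts \eqref{bothinside}.
\end{proof}

\begin{proof}[Lower bound]
Carmon, Duchi, Hinder and Sidford \cite[Section 4]{CDHS} construct, for each $k$, a random smooth function $f$ with $\|\nabla^2f\|=O(1)$ and $\|\nabla f(x)-x/5\|=O(\sqrt k)$. With probability at least $1/2$, the first $k$ queries of any algorithm all have $\|\nabla f\|>1/2$.

Put $f_0(x)=cD^{-2}f(Dx)$, where $D$ is a large constant times $\sqrt k$ and $c$ is small. Then $\|\nabla^2f_0\|\le\rho/2$, and $\langle\nabla f_0(x),x\rangle\ge0$ on the unit sphere. So $\dist(0,\nabla f_0+N_X)=\|\nabla f_0\|$ on the unit ball $X$. Making this quantity smaller than $c/(2D)$ takes $k$ queries.

Let $\bar A^2=2\rho/s$, let $\mathbf e$ be a unit vector, and let $\Gamma$ be a large constant. Choose a smooth $f_1$ with $\|\nabla^2f_1\|\le\rho/2$ that equals $\|\bar Ax+\Gamma\mathbf e\|$ on $X$. Smoothing the norm within radius $\Gamma/2$ gives such a function. Set
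\begin{align}\label{embed}
L(x,y)=f_0(x)-f_1(x)+\langle\bar Ax+\Gamma\mathbf e,\,y\rangle ,
\end{align}
and let $Y$ be the unit ball. Assumption \ref{ass} holds with $\alpha=\rho$. At an $\epsilon$-stationary point, $y$ is within $O(\epsilon)$ of the unit vector along $\bar Ax+\Gamma\mathbf e$. Hence $\nabla_xL=\nabla f_0(x)+O(\epsilon)$ there. Taking $k$ to be a small constant times $\epsilon^{-2}$ proves the bound.
\end{proof}

\subsection{Tightness of the Threshold}

We now prove Theorem \ref{main}(b). We use the following result, which is Theorem 6.1 of \cite{BCCH}. The smoothness of the instances is recorded in Section 6.1 of that paper.

\begin{Fact}\label{fact}
Let $f:[0,1]^d\times[0,1]^d\to[-1,1]$ be a $C^\infty$ function such that $f$ and $\nabla f$ are $1$-Lipschitz. Consider the task of finding $(p,p')$ with
\[
-\partial_{p_i}f(p,p')\,(t-p_i)\le\epsilon_0,\qquad \partial_{p'_i}f(p,p')\,(t-p'_i)\le\epsilon_0\qquad\text{for all } i \text{ and all } t\in[0,1].
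\]
For some $\epsilon_0=d^{-O(1)}$, every deterministic algorithm needs $2^{d^{\Omega(1)}}$ evaluations of $(f,\nabla f)$ in the worst case.
\end{Fact}

The idea is to pin the multipliers at values where the interaction exactly cancels the negative curvature along the long axes. An arbitrary small game placed along those axes then decides where the stationary points are.

\begin{proof}[Proof of Theorem \ref{main}(b)]
\emph{Parameters.} If $r_X$ or $r_Y$ is zero, increase it slightly, keeping the strict inequality. Then $(a-\sigma)(b-\sigma)>e$. Both factors are positive, since otherwise their product would be at most $(\sigma-1)^2<e$.

Choose $a_0\in(\sigma,a)$ and $b_0\in(\sigma,b)$ with $(a_0-\sigma)(b_0-\sigma)=e$, and put
\[
\lambda=\rho\sigma/a_0,\qquad \nu=\rho\sigma/b_0 .
\]
Both are less than $\rho$. From $\sigma b_0-1=a_0(b_0-\sigma)$ we get
\[
(\rho-\lambda)(b_0^2\nu-\rho)=\rho^2e,\qquad \frac{b_0^2(\rho-\lambda)}{b_0^2\nu-\rho}=\frac{b_0^2(a_0-\sigma)}{a_0^2(b_0-\sigma)} .
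\]
The symmetric identities also hold, and the two resulting ratios are reciprocal. Replacing $(a_0,b_0)$ with $(a,b)$ on the left sides, with $\lambda$ and $\nu$ fixed, increases the products and decreases the ratios. So for some $\varrho<\rho$ close to $\rho$, the positive numbers defined by
\begin{align*}
m_1^2&=(\varrho-\lambda)(b^2\nu-\varrho), & \kappa_1&=\frac{b^2(\varrho-\lambda)}{b^2\nu-\varrho},\\
m_2^2&=(\varrho-\nu)(a^2\lambda-\varrho), & \kappa_2&=\frac{a^2(\varrho-\nu)}{a^2\lambda-\varrho}
\end{align*}
satisfy
\begin{align}\label{params}
m_1^2,\ m_2^2>\varrho\,(s^{-1}-\varrho),\qquad \kappa:=\sqrt{\kappa_1\kappa_2}<1 .
\end{align}

\emph{The instance.} Write $x=(x_0,x_1,x_2)$ and $y=(y_0,y_1,y_2)$ in $\R\times\R^d\times\R^d$. Let
\[
E_1=\|x_1\|^2+a^2\|x_2\|^2,\qquad E_2=\|y_1\|^2+b^2\|y_2\|^2 .
\]
The ellipsoids given by $g=\frac12(x_0^2+E_1-1)$ and $h=\frac12(y_0^2+E_2-1)$ have the required roundness. For a large constant $K$, define $\phi_1$ and $\phi_2$ on $[\frac34,1]$ by
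\[
\phi_1'(t)=-t\big(\lambda+K\kappa_1(1-t^2)\big),\qquad \phi_2'(t)=-t\big(\nu+K\kappa_2(1-t^2)\big).
\]
Extend them quadratically to $C^2$ functions on $\R$. For large $K$ we have $\phi_i''\ge1$ everywhere. Set
\begin{align*}
L={}&\phi_1(x_0)-\phi_2(y_0)+\Big(-\frac\varrho2\|x_1\|^2+m_1x_1^Ty_2+\frac\varrho2\|y_2\|^2\Big)\\
&+\Big(-\frac\varrho2\|x_2\|^2+m_2x_2^Ty_1+\frac\varrho2\|y_1\|^2\Big)+H(x_1,y_1).
\end{align*}
When $H=0$, both dominance matrices are diagonal, with entries $\phi_i''$ and $-\varrho+m_i^2/(s^{-1}-\varrho)$. These are positive by \eqref{params}. The dominance matrices are Lipschitz functions of the Hessian in operator norm. So there are constants $\zeta\in(0,\frac12)$, $\alpha$ and $\beta$, independent of $d$, such that Assumption \ref{ass} holds whenever $\|\nabla^2H\|\le\zeta$.

Let $f$ and $\epsilon_0$ be as in Fact \ref{fact}. Put $\mu=\epsilon_0^2$ and $\delta=\mu^2$, and let $\pi(t)=1/(1+\exp(-t))$ act coordinatewise. Take
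\[
H(x_1,y_1)=\frac\zeta2\Big[\delta^2f\big(\pi(x_1/\delta),\pi(y_1/\delta)\big)+\frac\mu2\big(\|x_1\|^2-\|y_1\|^2\big)\Big].
\]
Then $\|\nabla^2H\|\le\zeta$, and $\|\nabla H\|\le1$ on $Z$. One evaluation of $(L,\nabla L)$ costs one evaluation of $(f,\nabla f)$.

Put $\epsilon=\delta^3/(1+\beta)$. By \eqref{measures}, an $\epsilon$-stationary point yields $z\in Z$ and complementary multipliers $\hat\lambda,\hat\nu\ge0$ for which the following equations hold up to errors of size $\delta^3$:
\begin{equation}\label{system}
\begin{aligned}
\phi_1'(x_0)+\hat\lambda x_0&=0, & \phi_2'(y_0)+\hat\nu y_0&=0,\\
(\hat\lambda-\varrho)x_1+m_1y_2+\nabla_{x_1}H&=0, & (\hat\nu-\varrho)y_1-m_2x_2-\nabla_{y_1}H&=0,\\
(a^2\hat\lambda-\varrho)x_2+m_2y_1&=0, & (b^2\hat\nu-\varrho)y_2-m_1x_1&=0 .
\end{aligned}
\end{equation}

\emph{The multipliers are pinned.} Since $\phi_1'\le-\lambda$ on $[-1,1]$, we have $\hat\lambda>0$ and $x_0>0$. Thus $E_1=1-x_0^2$. If $x_0<\frac34$, then $\hat\lambda\ge|\phi_1'(\frac34)|-\delta^3\ge K\kappa_1/4$. The other two equations for $x$ then force $E_1=O(K^{-2})$, with a constant independent of $K$. For large $K$ this contradicts $E_1>\frac7{16}$. So $x_0\ge\frac34$, and likewise $y_0\ge\frac34$. At the cost of errors $O(\delta^3)$ in \eqref{system}, we may therefore take
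\[
\hat\lambda=\lambda+K\kappa_1E_1,\qquad \hat\nu=\nu+K\kappa_2E_2 .
\]
Eliminating $x_2$ and $y_2$ gives
\begin{align}\label{reduced}
D_1x_1+\nabla_{x_1}H=O(\delta^3),\qquad D_2y_1-\nabla_{y_1}H=O(\delta^3),
\end{align}
where
\[
D_1=\hat\lambda-\varrho+\frac{m_1^2}{b^2\hat\nu-\varrho},\qquad D_2=\hat\nu-\varrho+\frac{m_2^2}{a^2\hat\lambda-\varrho}.
\]
Both $D_1$ and $D_2$ vanish at $(\lambda,\nu)$ and are convex in the multipliers. Their tangent planes at that point give
\[
D_1\ge K\kappa_1(E_1-\kappa_2E_2),\qquad D_2\ge K\kappa_2(E_2-\kappa_1E_1).
\]
The last line of \eqref{system} gives
\[
E_1\le\|x_1\|^2+\kappa_2E_2+O(\delta^3),\qquad E_2\le\|y_1\|^2+\kappa_1E_1+O(\delta^3).
\]

By symmetry, assume $\sqrt{\kappa_1}E_1\ge\sqrt{\kappa_2}E_2$, so that $\kappa_2E_2\le\kappa E_1$. Then $D_1\ge0$ and $(1-\kappa)E_1\le\|x_1\|^2+O(\delta^3)$. Since $\nabla_{x_1}H=\frac{\zeta\mu}2x_1+O(\delta)$, equation \eqref{reduced} gives $\|x_1\|=O(\delta/\mu)=O(\mu)$. Hence $E_1$, $E_2$, $|D_1|$ and $|D_2|$ are all $O(\mu^2)$, and $\|y_1\|=O(\mu)$. Returning to \eqref{reduced}, we find $\|\nabla H\|=O(\mu^3)=O(\delta\mu)$.

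\emph{Decoding.} Put $u=x_1/\delta$, $p=\pi(u)$ and $p'=\pi(y_1/\delta)$. The bound on $\nabla H$ says that, for every $i$,
\[
p_i(1-p_i)\,\partial_{p_i}f+\mu u_i=O(\mu).
\]
Suppose $\partial_{p_i}f>0$. Then $u_i\le O(1)$, so $1-p_i\ge c$. Using also $p_i\le\exp(u_i)$ and $|\partial_{p_i}f|\le1$, we get
\[
p_i\,\partial_{p_i}f\le\min\big\{O(\mu(1+|u_i|)),\ \exp(u_i)\big\}=O\big(\mu\log\tfrac1\mu\big)\le\epsilon_0 .
\]
This is the $i$th condition on $p$ in Fact \ref{fact}. The case $\partial_{p_i}f<0$ and the conditions on $p'$ are symmetric. So $(p,p')$ solves the task of Fact \ref{fact}. Since $\epsilon=\Theta(\epsilon_0^{12})=d^{-O(1)}$, the theorem follows.
\end{proof}

\section{Conclusion}

We determined when interaction dominance survives constraints. The answer is the single inequality \eqref{threshold} between the strength of the interaction and the roundness of the two sets. When it holds, a gradient method finds stationary points at a polynomial rate that does not depend on the dimension. When it fails, the problem is exponentially hard for deterministic algorithms, although the same objective without constraints is solved by PPM at a linear rate. The optimal exponent is $2$ when $\sqrt{s\rho}\le\min\{r_X,r_Y\}$. In the rest of the tractable region we have shown only that it lies between $2$ and $4$.

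\end{document}
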